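# An Index Rule for the Compensated Exit of Carbon Emissive Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator pays $N$ polluting firms to leave a market, using one compensation process for all of them. For geometric Brownian production and power damages, Aïd, Pang and Tan (2025) stated a solution in which each firm has its own exit threshold. We show that this statement fails for some markets with three firms, and we replace it by an index rule. For convex damages and a positive càdlàg production of finite expected discounted volume, the rule is optimal under any one of three conditions: the virtual unit costs of the firms are nondecreasing; the damage is a power function plus a linear term; or production is an exponential Lévy process or a nondegenerate one-dimensional diffusion. Neither of the first two conditions can be weakened. Under the third, the optimal compensation can be taken to depend on current production only. Finally, with power damages, equal shares and unit profits sampled from a positive Lipschitz density on a compact interval, the expected number of distinct exit levels is of order $N^{1/3}$.

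**Keywords:** incentives, multiple stopping, Gittins index, ironing, Lévy processes, pollution control.

**AMS:** 60G40, 60G51, 91B03, 91B41, 93E20.

## 1 Introduction

The owner of a profitable coal plant or oil field has no private reason to close it. A government may therefore decide to buy the closure, as in the coal phase-out auctions discussed by Srivastav and Zaehringer (2024). When the same offer must be made to every firm, closures cannot be priced one at a time. A generous offer meant for a profitable firm tomorrow raises what a less profitable firm demands today.

Aïd, Pang and Tan (2025), henceforth APT, model this problem with a geometric Brownian production and a damage $\ell x^\gamma$, $\gamma\ge2$. Their main theorem gives an explicit exit threshold for each firm, asserts that these thresholds always increase with the firm's unit profit, and derives the optimal payment.

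This raises three questions. Is it always optimal to separate the firms? Is there an explicit solution when production jumps, reverts to a mean or depends on its past, or when damages are not a power? And how many closure rounds does a large market need?

**Results.** First, the thresholds of APT need not be ordered. Several firms must then leave together, and their formula can underestimate the final closing threshold by an arbitrarily large factor (Section 2.3).

Second, we define an index rule for every convex damage and every positive càdlàg production of finite expected discounted volume. The model has three ingredients: the market, the damage and the production. Theorem 2.1 shows that a condition on *any one* of them makes the rule optimal, whatever the other two are. In particular:

- for power damages, the problem is solved for all markets, with no Markov assumption;
- for exponential Lévy processes and nondegenerate diffusions, it is solved for all markets and all convex damages, by explicit thresholds and a payment $y(X_t)$.

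Theorem 2.2 shows that the conditions on the market and on the damage are exact. When none of the three conditions holds, our formula for the value is in general only an upper bound.

Third, take power damages and $N$ firms of equal size, with independent unit profits drawn from a positive Lipschitz density on a compact interval. The expected number of exit levels is then of order $N^{1/3}$ rather than $N$ (Theorem 3.1).

**Related literature.** The reduction of the regulator's problem to an ordered multiple stopping problem, and the form of the payment (2.7), are due to He, Tan and Zou (2023). We reprove the reduction because our horizon is infinite and our damages need not be integrable.

Our index is the running supremum of a Gittins-type signal, as in El Karoui and Karatzas (1994) and Bank and El Karoui (2004). Using it to bound the value follows the prevailing charge argument of Weber (1992). Pooling adjacent types is the ironing of Myerson (1981). Its analogue for irreversible investment with a multiplicative geometric Brownian shock is due to Dixit (1995).

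Investment problems with *concave* payoffs are solved by running supremum policies in Boyarchenko (2004), Riedel and Su (2011), Ferrari (2015) and Ferrari and Salminen (2016). The operator $G$ below comes from that literature. In our problem, the rents paid to the firms destroy concavity, and a general damage does not factor into a function of production times a function of the remaining share.

The exponent $1/3$ is known for the number of jumps of the Grenander estimator (Groeneboom, 2011), which suggested Theorem 3.1. Our proof is direct and uses a cyclic identity of Dwass (1962).

**Roadmap.** Section 2 presents the model, the main theorem and the corrected Brownian formulas. Section 3 treats large markets, and Section 4 returns to the crude oil application. The proofs are in the Appendix.

## 2 The case of a general market

### 2.1 Model

There are $N$ firms, with shares $\lambda_i>0$ summing to one and unit profits $0<\pi_1<\dots<\pi_N$. We call these data the *market*, and set
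$$\pi_0:=0,\qquad q_i:=\sum_{j\le i}\lambda_j,\qquad r_i:=1-q_i,\qquad \bar\pi:=\sum_{i=1}^N\lambda_i\pi_i .$$

The *damage* is a convex function $L:[0,\infty)\to[0,\infty)$ with $L(0)=0$.

The *production* $X$ is a càdlàg process with values in $(0,\infty)$ and $X_0=x_0$, adapted to a filtration $\mathbb F$ that satisfies the usual conditions. Given a discount rate $\rho>0$, we assume that the measure
$$\nu(A):=\mathbb E\int_0^\infty \mathbf 1_A(\omega,t)\,e^{-\rho t}X_t\,dt$$
on $\Omega\times[0,\infty)$ is finite. Stopping times take values in $[0,\infty]$, and $[\sigma,\tau)$ denotes the set $\{(\omega,t):\sigma(\omega)\le t<\tau(\omega)\}$. We write $R(\tau):=\nu([\tau,\infty))$.

A *payment process* is an optional process $Y$ such that
$$\Pi(\tau):=\mathbb E\big[e^{-\rho\tau}Y_\tau\mathbf 1_{\{\tau<\infty\}}\big]$$
exists and is finite for every stopping time $\tau$. A *best response* of firm $i$ is a stopping time that maximises
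$$\mathbb E\int_0^\tau e^{-\rho t}\pi_iX_t\,dt+\Pi(\tau).\tag{2.1}$$
In particular, a firm may refuse all offers. The regulator's value is
$$v:=\sup\Big\{\mathbb E\int_0^\infty e^{-\rho t}\Big(\sum_i\lambda_i\pi_iX_t\mathbf 1_{\{t<\tau_i\}}-L\Big(\sum_i\lambda_iX_t\mathbf 1_{\{t<\tau_i\}}\Big)\Big)dt-\sum_i\lambda_i\Pi(\tau_i)\Big\},\tag{2.2}$$
where the supremum is over all $Y$ and all best responses $\tau_1,\dots,\tau_N$ to $Y$.

The *virtual cost* of closing firm $i$ and the damage that this avoids, both per unit of total production, are
$$w_i:=2\lambda_i\pi_i+q_{i-1}(\pi_i-\pi_{i-1}),\qquad \delta_i(x):=\frac{L(r_{i-1}x)-L(r_ix)}{x}=\int_{r_i}^{r_{i-1}}L'(ux)\,du .\tag{2.3}$$
The cost $w_i$ adds up the lost profit, its compensation, and the extra rent left to the less profitable firms. Put $C_k:=\sum_{i\le k}w_i$. By convexity, each $\delta_i$ is nonnegative, continuous and nondecreasing, and $\delta_i(x)/\lambda_i$ is nonincreasing in $i$.

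**Proposition 2.1.** *Best responses to any payment process satisfy $\tau_1\le\dots\le\tau_N$ a.s., and*
$$v=\bar\pi R(0)-\inf_{\tau_1\le\dots\le\tau_N}J(\tau),\qquad J(\tau):=\sum_{i=1}^N\Big(\int_{[0,\tau_i)}\delta_i(X)\,d\nu+w_iR(\tau_i)\Big).\tag{2.4}$$

In the setting of APT, the criterion in (2.4) is that of their problem (2.6).

### 2.2 Main result

**Definition 2.1.** Let $\xi\ge0$ be adapted and càdlàg. An *index* of $\xi$ is a nonnegative, adapted, nondecreasing, right-continuous process $M$ such that
$$\int_{[0,\tau)}\xi\,d\nu\ \ge\ \int_{[0,\tau)}M\,d\nu\qquad\text{for every stopping time }\tau,\tag{2.5}$$
with equality when $\tau=\inf\{t\ge0:M_t\ge z\}$, $z\in\mathbb R$.

The index exists and is unique (Proposition A.1). Its passage time at level $z$ is the smallest solution of the single stopping problem $\min_\tau\int_{[0,\tau)}(\xi-z)\,d\nu$.

Let $M^i$ be the index of $\delta_i(X)$. The *index rule* is
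$$K_t:=\text{the largest maximiser over }k\in\{0,\dots,N\}\text{ of }\sum_{i\le k}(M^i_t-w_i),\qquad \hat\tau_i:=\inf\{t\ge0:K_t\ge i\},\tag{2.6}$$
together with the payment process (in its càdlàg version)
$$\widehat Y_t:=\mathbb E\Big[\int_t^\infty e^{-\rho(s-t)}\pi_{K_s}X_s\,ds\,\Big|\,\mathcal F_t\Big].\tag{2.7}$$

We consider one condition on each ingredient of the model.

- **(H1)** The market is *regular*: $w_i/\lambda_i$ is nondecreasing in $i$.
- **(H2)** $L(x)=\ell_0x+\ell x^\gamma$, with $\ell_0,\ell\ge0$ and $\gamma>1$.
- **(H3)** Either $X=x_0e^Z$ for an $\mathbb F$-Lévy process $Z$, or $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$. In the second case $W$ is an $\mathbb F$-Brownian motion, $\mu$ and $\sigma>0$ are locally Lipschitz on $(0,\infty)$, and $0$ and $\infty$ are inaccessible.

Under (H3), let $\bar X_t:=\sup_{s\le t}X_s$ and $T_x:=\inf\{t\ge0:X_t\ge x\}$ for $x\in[0,\infty]$. We define an averaging operator $G$ as follows.

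In the Lévy case, $\mathbb Ee^{Z_t}=e^{\mu t}$ for a constant $\mu<\rho$. Let $\tilde Z$ be the Lévy process whose law on each $[0,t]$ is that of $Z$ under $e^{Z_t-\mu t}\cdot\mathbb P$. Let $\mathbf e$ be an independent exponential time of rate $\rho-\mu$, and set
$$G\phi(x):=\mathbb E\,\phi(xI),\qquad I:=\exp\Big(\inf_{t\le\mathbf e}\tilde Z_t\Big).$$

In the diffusion case, let $\mathfrak m$ be the speed density and $\psi$ the increasing fundamental solution of $\frac12\sigma^2\psi''+\mu\psi'=\rho\psi$. Set
$$G\phi(x):=\frac{\int_0^x\phi(u)\,u\,\psi(u)\mathfrak m(u)\,du}{\int_0^xu\,\psi(u)\mathfrak m(u)\,du}.$$

**Theorem 2.1** (Optimal exit incentives).

(i) *For every market, damage and production, $\hat\tau_i$ is the smallest best response of firm $i$ to $\widehat Y$, and*
$$v\ \le\ \mathbb E\int_0^\infty e^{-\rho t}X_t\Big(\bar\pi-\min_{0\le k\le N}\Big\{C_k+\sum_{i>k}M^i_t\Big\}\Big)dt .\tag{2.8}$$

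(ii) *Assume at least one of* (H1), (H2), (H3). *Then* (2.8) *is an equality and $(\widehat Y,\hat\tau)$ is optimal. Every optimal pair $(Y,\tau)$ satisfies $\tau_i\ge\hat\tau_i$ a.s. for all $i$.*

(iii) *Under* (H1), $\hat\tau_i=\inf\{t\ge0:M^i_t\ge w_i\}$.

(iv) *Under* (H2) *with $\ell>0$, let $M$ be the index of $X^{\gamma-1}$. Then $\hat\tau_i=\inf\{t\ge0:M_t\ge z_i\}$, where*
$$z_i:=\min_{i\le k\le N}\ \max_{0\le j<i}\ \frac{C_k-C_j-\ell_0(q_k-q_j)}{\ell\,(r_j^\gamma-r_k^\gamma)} .\tag{2.9}$$

(v) *Under* (H3), *$M^i=G\delta_i(\bar X)$ and $\hat\tau_i=T_{x_i}$, where, with $\inf\emptyset=\infty$,*
$$x_i:=\min_{i\le k\le N}\ \max_{0\le j<i}\ \inf\Big\{x>0:\sum_{l=j+1}^kG\delta_l(x)\ge C_k-C_j\Big\}.\tag{2.10}$$
*Moreover the payment process $y(X_t)$, with*
$$y(x):=\sum_{j=1}^N(\pi_j-\pi_{j-1})\,\mathbb E_x\int_{T_{x_j}}^\infty e^{-\rho t}X_t\,dt ,\tag{2.11}$$
*has the same smallest best responses and is optimal for every $x_0$.*

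In (iv), the index $M$ does not depend on the market, and the levels $z_i$ do not depend on the production. When $\ell_0=0$, (2.9) is the usual min–max formula for the slopes of the greatest convex minorant of the points
$$\big(\ell(1-r_k^\gamma),\,C_k\big),\qquad k=0,\dots,N.\tag{2.12}$$
The firms on one edge of this minorant leave together. We call such a group an *exit wave*.

**Remark 2.1.** The value does not depend on how firms break ties. Replace $\pi_{K_s}$ by $\pi_{K_s}+\epsilon$ in (2.7), where $0<\epsilon<\min_j(\pi_j-\pi_{j-1})$. The argument of Section A.1 then shows that $\hat\tau_i$ is the only best response of firm $i$. The extra cost is at most $\epsilon R(0)$.

The first two conditions are the best possible.

**Theorem 2.2** (Exactness of the conditions).

(i) *For a given market, the index rule is optimal for all damages and all productions if and only if* (H1) *holds.*

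(ii) *For a given damage, the index rule is optimal for all markets and all productions if and only if* (H2) *holds.*

The two theorems are proved in Sections A.3 and A.4.

### 2.3 The case of a geometric Brownian motion

The Brownian formulas keep the same form if production also has downward jumps, so we allow these. Let $X=x_0e^Z$, where $Z$ is a Lévy process with no upward jumps whose paths are not nonincreasing. Put $\kappa(\theta):=\log\mathbb Ee^{\theta Z_1}$, and let $m>1$ solve $\kappa(m)=\rho$. Take $L(x)=\ell x^\gamma$ with $\ell>0$, $\gamma>1$ and $\gamma\ne m$, and set
$$a:=\frac1{\kappa(\gamma)-\rho},\qquad b:=\frac1{\rho-\kappa(1)},\qquad e_i:=\ell(r_{i-1}^\gamma-r_i^\gamma).$$
For a geometric Brownian motion, $a$, $b$ and $m$ are the constants of APT.

**Corollary 2.1.** *In this setting the optimal thresholds and payment are*
$$x_i=\Big(\frac{b(m-1)}{a(\gamma-m)}\,z_i\Big)^{\frac1{\gamma-1}},\qquad y(x)=bx\sum_{j=1}^N(\pi_j-\pi_{j-1})\min\Big\{1,\Big(\frac x{x_j}\Big)^{m-1}\Big\}.$$
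*With $u_i:=\max(x_0,x_i)$, the value is*
$$v=b\bar\pi x_0+a\ell x_0^\gamma-\sum_{i=1}^N\big(ae_iu_i^\gamma+bw_iu_i\big)\Big(\frac{x_0}{u_i}\Big)^m .\tag{2.13}$$

The function $y$ is continuous and increasing. By comparison, the payment in APT depends on the past and is discontinuous at the exit dates.

The thresholds $\hat x_i$ of APT are obtained by writing $w_i/e_i$ in place of $z_i$. They are therefore correct **if and only if $w_i/e_i$ is nondecreasing in $i$**. This holds in regular markets, which include all markets with $N\le2$. It does not hold in general.

**Example 2.1.** Take $\lambda=(1-2\epsilon,\epsilon,\epsilon)$ and $\pi=(1,2,2+\epsilon)$. Then $w_2\ge1$ and $w_3\le6\epsilon$, so
$$\frac{w_2}{e_2}\ge\frac1{\ell(2\epsilon)^\gamma},\qquad z_3\ge\frac{w_2+w_3}{e_2+e_3}\ge\frac1{\ell(2\epsilon)^\gamma},\qquad \frac{w_3}{e_3}\le\frac{6\epsilon}{\ell\epsilon^\gamma}.$$
For $\epsilon<2^{-\gamma}/6$ we get $\hat x_2>\hat x_3$, contrary to Theorem 2.1(i) of APT. Moreover $x_3/\hat x_3\to\infty$ as $\epsilon\to0$.

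Their value formula fails too. Under their assumptions $\gamma>m$, so $\hat x_i$ is the unique minimiser of $u\mapsto(ae_iu^\gamma+bw_iu)u^{-m}$. Hence their value is strictly larger than (2.13) in this example whenever $x_0<\min_i\hat x_i$. The gap in their proof is the inequality $r_i^\gamma<p\,r_{i-1}^\gamma+(1-p)\,r_{i+1}^\gamma$, which is used for all $p\in[0,1]$ but is false for small $p$.

## 3 The case of a large market

Example 2.1 may look exceptional. In a large market with sampled profits, however, pooling is typical. Let $L(x)=\ell x^\gamma$ with $\ell>0$ and $\gamma>1$. Let $\mathcal W_N$ be the number of exit waves, that is, the number of distinct values among $z_1,\dots,z_N$.

**Theorem 3.1.** *Let $\lambda_i=1/N$, and let $\pi_1<\dots<\pi_N$ be the ordered values of $N$ independent draws from a density $f$, observed by the regulator. Assume that $f$ is supported on a compact interval of $[0,\infty)$, on which it is positive and Lipschitz. Then there are constants $0<c_1<c_2$, depending only on $f$ and $\gamma$, such that*
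$$c_1N^{1/3}\le\mathbb E\,\mathcal W_N\le c_2N^{1/3}\qquad\text{for all }N\ge1.$$

The proof is in Section A.5. By Theorem 2.1(iv), the optimal scheme uses at most $\mathcal W_N$ exit dates, whatever the production process. The thresholds of APT are strictly increasing only when $\mathcal W_N=N$. By Markov's inequality, this has probability at most $c_2N^{-2/3}$.

## 4 Economic application

**The crude oil calibration.** APT use $\pi_i=\alpha\lambda_i$ and $\lambda_i\propto(N+1-i)^{-\theta}$ with $\theta>0$. With $\lambda_0:=0$,
$$\frac{w_i}{\lambda_i}=2\alpha\lambda_i+\alpha q_{i-1}\Big(1-\frac{\lambda_{i-1}}{\lambda_i}\Big).$$
For $i\ge2$ the ratio $\lambda_{i-1}/\lambda_i$ decreases with $i$, so these markets are regular. The thresholds used in their numerical study are therefore correct. Theorem 2.1(iii) solves the same markets for every production and every convex damage.

**The effect of pooling.** Keep their drift $\mu=0.02$, volatility $\sigma=0.08$ and exponent $\gamma=4$. As an illustration, take shares $(0.90,\,0.01,\,0.09)$ and unit profits $(20,\,50,\,51)$. Then $w=(36,\,28,\,10.09)$, and we obtain:

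| | Firm 1 | Firm 2 | Firm 3 |
|---|---|---|---|
| Separate level $\ell w_i/e_i$ | $36.0$ | $8.14\times10^5$ | $1.54\times10^5$ |
| Optimal level $\ell z_i$ | $36.0$ | $3.81\times10^5$ | $3.81\times10^5$ |

The closing threshold $x_3$ is about 35% above $\hat x_3$. If $x_0<\hat x_3$, the expected closing date is later by $\log(x_3/\hat x_3)/(\mu-\sigma^2/2)\approx18$ years.

**Concentration.** APT observe numerically that concentration speeds up closure. For $L(x)=\ell x^\gamma$ and any production, the market closes when $M$ reaches
$$z_N=\max_{j<N}\frac{\bar\pi+\pi_N-C_j}{\ell r_j^\gamma}.$$
Suppose that a merger adds shares and averages unit profits with these shares as weights. Merging firms $k,\dots,N$, with $k<N$, lowers $\pi_N$ and removes terms from the maximum, so it lowers $z_N$. On the other hand, $z_N=w_N/e_N$ in a regular market. If $N\ge3$, merging firms $1,\dots,N-1$ in such a market raises the virtual cost of the last firm, so it raises $z_N$. The effect of concentration thus depends on which firms merge.

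## 5 Conclusion

With a uniform compensation, it can be optimal to close different firms at the same date. One index rule finds these groups and their exit dates as soon as the market is regular, the damage is a power plus a linear term, or production is an exponential Lévy process or a nondegenerate diffusion. The first two conditions are exact. We have not characterised the productions for which the rule is always optimal, and we have not revisited the game between two regulators studied by APT.

## A Appendix

### A.1 Expected payments and proof of Proposition 2.1

Up to a constant, firm $i$ maximises $\Pi(\tau)-\pi_iR(\tau)$.

*Order.* Let $\tau_i,\tau_j$ be best responses of firms $i<j$. Firm $i$ weakly prefers $\tau_i$ to $\tau_i\wedge\tau_j$, and firm $j$ weakly prefers $\tau_j$ to $\tau_i\vee\tau_j$. When we add these two inequalities the payments cancel, and we get $(\pi_i-\pi_j)\,\nu([\tau_j,\tau_i))\ge0$. Since $X>0$, it follows that $\tau_i\le\tau_j$ a.s.

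*Lower bound on payments.* Let $V_i:=\Pi(\tau_i)-\pi_iR(\tau_i)$. Comparison with $\tau=\infty$ gives $V_N\ge0$. Comparison with $\tau_{i+1}$ gives $V_i\ge V_{i+1}+(\pi_{i+1}-\pi_i)R(\tau_{i+1})$. Hence
$$\Pi(\tau_i)\ge\pi_iR(\tau_i)+\sum_{j>i}(\pi_j-\pi_{j-1})R(\tau_j),\tag{A.1}$$
and therefore $\sum_i\lambda_i\Pi(\tau_i)\ge\sum_i(w_i-\lambda_i\pi_i)R(\tau_i)$.

Expected profits equal $\bar\pi R(0)-\sum_i\lambda_i\pi_iR(\tau_i)$. When exactly $k$ firms have left, the damage is $L(r_kX_t)=X_t\sum_{i>k}\delta_i(X_t)$. So the regulator obtains at most $\bar\pi R(0)-J(\tau)$, and exactly this amount if all the inequalities (A.1) are equalities.

*Implementation.* Let $\tau_1\le\dots\le\tau_N$ be any stopping times, and put $k_t:=\#\{i:\tau_i\le t\}$. Suppose that a payment process satisfies
$$\Pi(\tau)\le\int_{[\tau,\infty)}\pi_{k_t}\,d\nu\quad\text{for all }\tau,\text{ with equality at }\tau_1,\dots,\tau_N.\tag{A.2}$$
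Then $\Pi(\tau)-\pi_iR(\tau)\le\int_{[\tau,\infty)}(\pi_{k_t}-\pi_i)\,d\nu$, with equality at $\tau_i$. The integrand is negative before $\tau_i$ and nonnegative afterwards. So $\tau_i$ is the smallest best response of firm $i$.

Since $\pi_{k_t}=\sum_j(\pi_j-\pi_{j-1})\mathbf 1_{\{\tau_j\le t\}}$, (A.1) is then an equality. Finally, the process (2.7), with $k$ in place of $K$, satisfies (A.2) by optional sampling. This proves (2.4). ∎

### A.2 The index and its computation

**Proposition A.1.** *Every adapted càdlàg process $\xi\ge0$ has a unique index $M$. If $\xi\le\xi'$, then $M\le M'$. For constants $\alpha\ge0$ and $\beta>0$, the index of $\alpha+\beta\xi$ is $\alpha+\beta M$.*

*Proof.* For $z\ge0$ let $F_z(\tau):=\int_{[0,\tau)}(\xi-z)\,d\nu$. This functional is bounded below and vanishes at $0$. It is lower semicontinuous under a.s. convergence, by Fatou's lemma. It also satisfies
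$$F_z(\sigma\wedge\tau)+F_z(\sigma\vee\tau)=F_z(\sigma)+F_z(\tau).$$

*Step 1: minimisers.* Choose $\tau_n$ with $F_z(\tau_n)\le\inf F_z+2^{-n}$. The identity above gives $F_z(\tau_n\wedge\dots\wedge\tau_k)\le\inf F_z+2^{1-n}$ for $k\ge n$. Hence $\liminf_n\tau_n$ is a minimiser. In the same way, minimisers are stable under countable infima. So one of them minimises $\nu([0,\tau))$, and it is the smallest minimiser. Call it $\sigma_z$, and note that $\sigma_0=0$.

*Step 2: comparison.* Suppose that $\xi'-z'\ge\xi-z$. Let $F',F$ be the corresponding functionals and $\sigma',\sigma$ their smallest minimisers. Then
$$F'(\sigma')-F'(\sigma\wedge\sigma')\ge\int_{[\sigma,\sigma')}(\xi-z)\,d\nu=F(\sigma\vee\sigma')-F(\sigma)\ge0 .$$
So $\sigma\wedge\sigma'$ minimises $F'$, and $\sigma'\le\sigma$. In particular, $\sigma_z$ is nondecreasing in $z$.

If $z_n\uparrow z$, then $\lim_n\sigma_{z_n}$ minimises $F_z$, by lower semicontinuity and because $F_z\le F_{z_n}\le F_z+(z-z_n)R(0)$. Hence $\sigma_{z_n}\uparrow\sigma_z$.

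*Step 3: existence.* Put $M_t:=\sup\{z\in\mathbb Q_+:\sigma_z\le t\}$. By Step 2, $\{M\ge z\}=[\sigma_z,\infty)$. So $M$ is adapted, nondecreasing and right-continuous.

Fix a stopping time $\tau$, a level $z>0$ and $h=z/n$. For $0\le k<n$, compare $\sigma_{kh}$ with $(\tau\vee\sigma_{kh})\wedge\sigma_{(k+1)h}$ in $F_{kh}$. Compare also $\sigma_z$ with $\tau\vee\sigma_z$ in $F_z$. Summing these inequalities gives
$$\int_{[0,\tau)}\xi\,d\nu\ge\int_{[0,\tau)}(M\wedge z-h)\,d\nu .$$
Letting $n\to\infty$ and then $z\to\infty$ proves (2.5).

Next compare $\sigma_{(k+1)h}$ with $\sigma_{kh}$ in $F_{(k+1)h}$, and sum over $k<n$. This gives $\int_{[0,\sigma_z)}\xi\,d\nu\le\int_{[0,\sigma_z)}(M+h)\,d\nu$, so equality holds in (2.5) at $\sigma_z$. Applying (2.5) to the times $\inf\{t:\xi_t>n\}$, which tend to infinity, shows that $M$ is finite.

*Step 4: uniqueness.* Let $M$ be any index and $\theta_z$ its passage time at $z$. Then
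$$F_z(\tau)\ge\int_{[0,\tau)}(M-z)\,d\nu\ge\int_{[0,\theta_z)}(M-z)\,d\nu=F_z(\theta_z).$$
The second inequality is strict unless $\tau\ge\theta_z$ a.s. Thus $\theta_z=\sigma_z$, which determines $M$. Monotonicity in $\xi$ follows from Step 2, and the last claim follows from the definition. ∎

**Proposition A.2.** *Assume* (H3), *and let $\phi\ge0$ be continuous and nondecreasing. Then the index of $\phi(X)$ is $G\phi(\bar X)$, and equality holds in* (2.5) *at every $T_x$, $x\in[0,\infty]$.*

*Proof.* The function $G\phi$ is continuous and nondecreasing. We first show that, for bounded $\phi$ and every $x>0$,
$$\mathbb E_x\int_0^\infty e^{-\rho t}X_t\,\phi(X_t)\,dt=\mathbb E_x\int_0^\infty e^{-\rho t}X_t\,G\phi(\bar X_t)\,dt .\tag{A.3}$$

In the Lévy case, the two sides equal $x/(\rho-\mu)$ times $\mathbb E\,\phi(xe^{\tilde Z_{\mathbf e}})$ and $\mathbb E\,G\phi(x\exp(\sup_{t\le\mathbf e}\tilde Z_t))$ respectively. The Wiener–Hopf factorisation (Sato, 1999, §45) states that $\tilde Z_{\mathbf e}$ has the law of the sum of independent copies of $\sup_{t\le\mathbf e}\tilde Z_t$ and $\inf_{t\le\mathbf e}\tilde Z_t$. This gives (A.3).

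In the diffusion case, let $S$ be the scale function, so that $\mathfrak m=2/(\sigma^2S')$. The $\rho$-Green function of $X$ killed at $T_s$, with respect to $\mathfrak m(y)dy$, is $\psi(x)\psi(y)\int_{x\vee y}^sS'(u)\psi(u)^{-2}du$ (Borodin and Salminen, 2002, Chapter II). By Fubini's theorem, for $s>x$,
$$\mathbb E_x\int_0^{T_s}e^{-\rho t}X_t\phi(X_t)\,dt=\int_x^sG\phi(u)\,k_x(u)\,du,\qquad k_x(u):=\frac{\psi(x)S'(u)}{\psi(u)^2}\int_0^uy\,\psi(y)\mathfrak m(y)\,dy .$$
The case $\phi=1$ shows that $k_x$ is finite and is the density of $\bar X$ under $\nu$ when $X_0=x$. Letting $s\to\infty$ gives (A.3).

By (A.3) and the strong Markov property,
$$\int_{[\tau,\infty)}\phi(X)\,d\nu=\mathbb E\int_\tau^\infty e^{-\rho t}X_t\,G\phi\Big(\sup_{\tau\le s\le t}X_s\Big)dt\le\int_{[\tau,\infty)}G\phi(\bar X)\,d\nu .$$
Equality holds for $\tau=T_x$, because $X_{T_x}=\bar X_{T_x}$ on $\{T_x<\infty\}$. Subtracting from (A.3) gives (2.5), with equality at every $T_x$. For unbounded $\phi$, apply this to $\phi\wedge n$ and use monotone convergence.

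Finally, $X$ is quasi-left-continuous, so $\{\bar X\ge x\}=[T_x,\infty)$ outside a null set. The passage times of $G\phi(\bar X)$ are therefore among the $T_x$. ∎

### A.3 Proof of Theorem 2.1 and Corollary 2.1

(i) By the definition of $K_t$,
$$K_t\ge i\iff\text{there is }k\ge i\text{ such that }\sum_{l=j+1}^kM^l_t\ge C_k-C_j\text{ for all }j<i.\tag{A.4}$$
Each $M^l$ is adapted, nondecreasing and right-continuous. So the $\hat\tau_i$ are ordered stopping times, and $K_t=\#\{i:\hat\tau_i\le t\}$. By Section A.1 they are the smallest best responses to $\widehat Y$, and the regulator obtains $\bar\pi R(0)-J(\hat\tau)$.

Put $\Phi_t(k):=C_k+\sum_{i>k}M^i_t$, so that $K_t$ is the largest minimiser of $\Phi_t$. Let $\tau_1\le\dots\le\tau_N$ be stopping times, and $k_t:=\#\{i:\tau_i\le t\}$. Applying (2.5) to each firm gives
$$J(\tau)\ \ge\ \int\Phi_t(k_t)\,d\nu\ \ge\ \int\Phi_t(K_t)\,d\nu .\tag{A.5}$$
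The last integral is finite, since $0\le\Phi_t(K_t)\le C_N$. With (2.4), this proves (2.8).

(ii)–(v) Both inequalities in (A.5) are equalities for $\tau=\hat\tau$, provided that
$$\int_{[0,\hat\tau_i)}\delta_i(X)\,d\nu=\int_{[0,\hat\tau_i)}M^i\,d\nu,\qquad i=1,\dots,N.\tag{A.6}$$
This is not automatic, because $\hat\tau_i$ may be triggered by the index of another firm. We check it under each condition.

*Under* (H1), the ratio $\delta_i/w_i=(\delta_i/\lambda_i)(\lambda_i/w_i)$ is nonincreasing in $i$. By Proposition A.1, so is $M^i/w_i$. Hence $K_t\ge i$ if and only if $M^i_t\ge w_i$. This proves (iii), and (A.6) follows from Definition 2.1.

*Under* (H2), $\delta_i(x)=\ell_0\lambda_i+e_ix^{\gamma-1}$ with $e_i=\ell(r_{i-1}^\gamma-r_i^\gamma)$. If $\ell=0$, then $M^i=\delta_i(X)$ is constant and (A.6) is trivial. If $\ell>0$, then $M^i=\ell_0\lambda_i+e_iM$, and (A.4) reads $M_t\ge z_i$. This proves (iv). The time $\hat\tau_i$ is then a passage time of $M^i$, so (A.6) holds.

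*Under* (H3), Proposition A.2 gives $M^i=G\delta_i(\bar X)$. The functions $G\delta_l$ are continuous and nondecreasing, so (A.4) reads $\bar X_t\ge x_i$. Thus $\hat\tau_i=T_{x_i}$, and (A.6) follows from Proposition A.2.

In each case (2.8) is an equality and $(\widehat Y,\hat\tau)$ is optimal. Any optimal pair must also give equalities in (A.5). Then $k_t\le K_t$ $\nu$-a.e., that is, $\tau_i\ge\hat\tau_i$ a.s. This proves (ii).

It remains to treat the payment $y(X)$. Given $\tau$, put $\tau^j:=\inf\{t\ge\tau:X_t\ge x_j\}$. Then $\tau^j\ge\tau\vee T_{x_j}$, with equality when $\tau$ is one of the $T_{x_i}$. By the strong Markov property,
$$\Pi(\tau)=\sum_j(\pi_j-\pi_{j-1})R(\tau^j)\le\sum_j(\pi_j-\pi_{j-1})R(\tau\vee T_{x_j})=\int_{[\tau,\infty)}\pi_{K_t}\,d\nu ,$$
with equality at each $\hat\tau_i$. This is (A.2), which completes (v). ∎

*Proof of Corollary 2.1.* Let $x\ge x_0$. Since there are no upward jumps, $X\le x$ up to $T_x$, and $X_{T_x}=x$ on $\{T_x<\infty\}$. Optional stopping of the martingale $e^{-\rho t}X_t^m$ and Dynkin's formula give
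$$R(T_x)=bx\Big(\frac{x_0}x\Big)^m,\qquad\int_{[0,T_x)}X^{\gamma-1}d\nu=a\Big(x^\gamma\Big(\frac{x_0}x\Big)^m-x_0^\gamma\Big).\tag{A.7}$$
The first formula says that $\bar X$ has density $b(m-1)x_0^ms^{-m}$ on $(x_0,\infty)$ under $\nu$.

By Proposition A.2, $M=\mathbb E[I^{\gamma-1}]\,\bar X^{\gamma-1}$, and (2.5) is an equality at $T_x$. Comparing with the second formula gives
$$\mathbb E[I^{\gamma-1}]=\frac{a(\gamma-m)}{b(m-1)} .$$
Theorem 2.1(iv) now yields $x_i$. The formulas for $y$ and $v$ follow by inserting (A.7) in (2.11) and (2.4). ∎

### A.4 Proof of Theorem 2.2

Sufficiency is part of Theorem 2.1. Both converses use the following construction.

*Three-phase productions.* Fix $0<y_1<y_2<y_3$ and $p\in(0,1)$. Let $X$ be deterministic, equal to $y_2$ on $[0,t_1)$, to $y_3$ on $[t_1,t_2)$ and to $y_1$ afterwards. Choose $t_1$ and $t_2$ so that the three phases have $\nu$-masses proportional to $1$, $p$ and $1-p$.

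For a nondecreasing $\phi\ge0$, put $\phi^{\rm I}:=\phi(y_2)$ and $\phi^{\rm II}:=p\phi(y_3)+(1-p)\phi(y_1)$. The index of $\phi(X)$ equals
$$\phi_-:=\min\Big\{\phi^{\rm I},\frac{\phi^{\rm I}+\phi^{\rm II}}2\Big\}\ \text{ before }t_1,\qquad\phi_+:=\max\Big\{\phi^{\rm II},\frac{\phi^{\rm I}+\phi^{\rm II}}2\Big\}\ \text{ from }t_1\text{ on}.$$
To see this, consider the difference of the two sides of (2.5) as a function of time. It is monotone on each phase and nonincreasing on the last one. It vanishes at $0$ and at $\infty$. At $t_1$ it is nonnegative, and it is zero if $\phi_-<\phi_+$.

Now suppose that, for some $j<k$,
$$K=j\text{ before }t_1,\qquad K=k\text{ from }t_1\text{ on},\qquad\sum_{l=j+1}^k\delta_l^{\rm II}<C_k-C_j .\tag{A.8}$$
Then never closing firms $j+1,\dots,k$ keeps the exit times ordered and strictly lowers $J$. So the index rule is not optimal.

(i) Let the market be irregular. Then some point $(q_l,C_l)$ lies strictly above the greatest convex minorant of these points. Hence there are $\alpha>0$ and indices $j,k$ with $k\ge j+2$ such that $D_l:=C_l-\alpha q_l$ is minimal at $j$ and at $k$, and at no index between them.

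Write $\lambda:=\lambda_{j+1}$ and take $0<\eta<\min(\lambda,\lambda_{j+2})$. Define $\beta\in(0,1)$ by $\beta(q_k-q_j)=(3\lambda+\eta)/4$. For small $\epsilon>0$, choose
$$L(x)=(\alpha-\epsilon\beta)x+\epsilon(x-1)^+,\qquad(y_1,y_2,y_3)=\Big(\frac1{r_j},\frac1{r_{j+1}},\frac1{r_{j+1}-\eta}\Big),\qquad p=\frac12 .$$
Then $\delta_l=\alpha\lambda_l+\epsilon(\chi_l-\beta\lambda_l)$, where $\chi_l(x)$ is the length of $[r_l,r_{l-1}]\cap[1/x,\infty)$. Along the production path:

- $\chi_l=\lambda_l$ for $l\le j$, and $\chi_l=0$ for $l>j+2$;
- $\chi_{j+1}$ takes the successive values $\lambda,\lambda,0$, so its index is the constant $3\lambda/4$;
- $\chi_{j+2}$ takes the successive values $0,\eta,0$, so its index is $0$ and then $\eta/2$.

The sum maximised in (2.6), taken up to $n$, is $-D_n$ plus a term proportional to $\epsilon$. That term is strictly increasing for $n\le j$ and strictly decreasing for $n\ge k$. For small $\epsilon$, a maximiser must minimise $D$, so $K_t\in\{j,k\}$. Finally,
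$$\frac{3\lambda}4<\beta(q_k-q_j)<\frac{3\lambda}4+\frac\eta2,\qquad\frac{\lambda+\eta}2<\beta(q_k-q_j).$$
These three inequalities give the three parts of (A.8).

(ii) Suppose that the rule is optimal for all markets and productions. Put $g(x):=L(x)/x$. Fix $r\in(0,1)$, and consider the nondecreasing functions
$$\phi(x):=\frac{L(x)-L(rx)}x,\qquad\chi(x):=\frac{L(rx)}x .$$
We claim that the curve $(\phi,\chi)$ lies on a line.

If not, its points at some $y_1<y_2<y_3$ are not collinear. Then the ratios
$$\frac{\phi(y_2)-\phi(y_1)}{\phi(y_3)-\phi(y_1)},\qquad\frac{\chi(y_2)-\chi(y_1)}{\chi(y_3)-\chi(y_1)}$$
are well defined, distinct and in $[0,1]$. Take $p$ strictly between them. Then $\phi^{\rm II}-\phi^{\rm I}$ and $\chi^{\rm II}-\chi^{\rm I}$ have strictly opposite signs, and $\chi_+>0$. So we can choose $w$ with
$$\max\{\phi_-+\chi_-,\ \phi^{\rm II}+\chi^{\rm II},\ \phi_+\}<w<\phi_++\chi_+ .$$

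Take three firms with $r_1=\epsilon$, $r_2=r\epsilon$ and $\pi=(\epsilon^2,\,\epsilon w,\,\epsilon w+\epsilon^2)$. Use the three-phase production with values $y_l/\epsilon$. Then $\delta_2(y/\epsilon)=\epsilon\phi(y)$ and $\delta_3(y/\epsilon)=\epsilon\chi(y)$. As $\epsilon\to0$,
$$\delta_1(y/\epsilon)\to g(\infty)\in(0,\infty],\qquad w_1=O(\epsilon^2),\qquad w_2=\epsilon w+O(\epsilon^2),\qquad w_3=O(\epsilon^2).$$
For small $\epsilon$ we therefore have $M^1>w_1$ and $M^2<w_2$ at all times. Also $M^2+M^3-w_2-w_3$ turns from negative to positive at $t_1$, and $\delta_2^{\rm II}+\delta_3^{\rm II}<w_2+w_3$. This is (A.8) with $j=1$ and $k=3$, a contradiction. The claim follows.

If $g$ is constant, (H2) holds with $\ell=0$. Otherwise, since $\phi+\chi=g$, the claim shows that $\chi(x)=r\,g(rx)$ is an affine function of $g(x)$. Put $\ell_0:=g(0+)$. Letting $x\to0$ identifies the constant term, and we get
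$$g(rx)-\ell_0=A(r)\,(g(x)-\ell_0),\qquad x>0,\ r\in(0,1).$$
Taking $x$ large shows that $A>0$. The function $A$ is continuous and multiplicative, so $A(r)=r^{\gamma-1}$ for some $\gamma$. Hence $g(x)=\ell_0+\ell x^{\gamma-1}$ with $\ell>0$, and $\gamma>1$ because $g(0+)=\ell_0$. ∎

### A.5 Proof of Theorem 3.1

In this section, $c$ denotes positive constants that depend only on $f$ and $\gamma$ and may change from line to line.

**Lemma A.1.** *Let $(S_h)$ be a random walk whose steps have the law of $E-1$, or the law of $1-E$, with $E$ standard exponential. Put $g(t):=1+t$ for $t\ge0$, and $g(t):=(1+|t|)^{-3}$ for $t<0$. Then, for all $n\ge1$ and $t\in\mathbb R$,*
$$\mathbb P\big(S_h\ge-th/\sqrt n\ \text{ for }1\le h\le n\big)\le c\,g(t)/\sqrt n .$$

*Proof.* Let $(s_h)$ be the partial sums of a real sequence of period $d$. Dwass's identity states that
$$\sum_{j=0}^{d-1}\Big(\min_{1\le h\le d}(s_{j+h}-s_j)\Big)^+=s_d^+ .$$
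It is clear if $s_d\le0$. If $s_d>0$, the $j$-th term equals $\inf_{h\ge j+1}s_h-\inf_{h\ge j}s_h$, and the sum telescopes.

Let $\tilde S$ be any random walk with integrable steps, and let $x\ge0$. Then
$$\mathbb E[\tilde S_1^+]\ \mathbb P\Big(\min_{1\le h\le n}\tilde S_h\ge0,\ \tilde S_n\ge x\Big)\le\mathbb E\Big[\Big(\min_{1\le h\le n+1}\tilde S_h\Big)^+;\ \tilde S_{n+1}\ge x\Big]=\frac{\mathbb E[\tilde S_{n+1};\ \tilde S_{n+1}\ge x]}{n+1}.$$
For the inequality, restrict the middle expectation to the paths whose increments after the first step satisfy the event on the left. The equality follows from the identity with $d=n+1$ and the cyclic symmetry of the steps.

For $t\ge0$, take $\tilde S_h=S_h+th/\sqrt n$ and $x=0$. The right side is at most $(1+t)/\sqrt n$, and $\mathbb E\tilde S_1^+\ge\mathbb ES_1^+=1/e$.

For $t<0$, the event in the lemma implies $\min_{h\le n}S_h\ge0$ and $S_n\ge x:=|t|\sqrt n$. Take $\tilde S=S$. The right side is at most $\mathbb ES_{n+1}^4/((n+1)x^3)\le c|t|^{-3}/\sqrt n$. For $-1<t<0$, use instead the bound at $t=0$. ∎

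*Notation.* Let $H$ be the quantile function of $f$. Then $H'$ is bounded above and away from zero, and $\log H'$ is Lipschitz, say with constant $\Lambda$. We may write $\pi_i=H(U_i)$ with $U_i=\Gamma_i/\Gamma_{N+1}$, where $\Gamma_i$ is the $i$-th partial sum of independent standard exponentials. We have
$$NC_k=\sum_{1\le l\le k}\pi_l+k\pi_k .$$
The value of $\pi_0$ plays no role in this formula, so here we set $\pi_0:=H(0)$.

For $j<k$, put
$$\bar w(j,k):=\frac{N(C_k-C_j)}{k-j},\qquad\bar e(j,k):=\frac1{k-j}\int_{N-k}^{N-j}u^{\gamma-1}du .$$
Up to a common factor, $\bar w/\bar e$ is the slope between the points $j$ and $k$ of (2.12). The number $\mathcal W_N-1$ counts the vertices $i\in\{1,\dots,N-1\}$ of the greatest convex minorant of these points.

Fix $i$. Let $A_h:=(\Gamma_i-\Gamma_{i-h})/h$ and $B_h:=(\Gamma_{i+h}-\Gamma_i)/h$. These two sequences are independent. For $j=i-h$ and $k=i+h'$, the mean value theorem gives
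$$\bar w(j,i)=\alpha+\frac{iH'(u)}{\Gamma_{N+1}}A_h,\qquad\bar w(i,k)=\beta+\frac{iH'(u')}{\Gamma_{N+1}}B_{h'},\tag{A.9}$$
with $u,u'\in[U_j,U_k]$ and
$$\alpha:=\pi_j+\frac1h\sum_{l=j+1}^i\pi_l,\qquad\beta:=\pi_k+\frac1{h'}\sum_{l=i+1}^k\pi_l,\qquad2\pi_j\le\alpha\le\beta\le2\pi_k .$$

*Upper bound.* Assume that $p:=\min(i,N-i)\ge8$, and put $n:=\lfloor p^{2/3}\rfloor\le p/2$. By Chebyshev's inequality, the event
$$\mathcal G:=\{A_n\le2,\ B_n\le2,\ N/2\le\Gamma_{N+1}\le2N\}$$
has probability at least $1-c/n$. Let $A:=\max_{h\le n}A_h$ and $B:=\min_{h\le n}B_h$, and choose $h,h'\le n$ that attain them.

Suppose that $\mathcal G$ holds and that $i$ is a vertex. Then
$$\frac{\bar w(j,i)}{\bar w(i,k)}\le\frac{\bar e(j,i)}{\bar e(i,k)}\le\Big(\frac{N-i+n}{N-i-n}\Big)^{\gamma-1}\le1+\frac{cn}{N-i}.$$
On $\mathcal G$ we have $B\le2$, and so $\bar w(i,k)\le c$. We also have $U_k-U_j\le8n/N$, so $\beta-\alpha$ and $|H'(u)-H'(u')|$ are at most $cn/N$. Subtracting the two formulas in (A.9) therefore gives $\frac iN(A-B)\le\frac{cn}{N-i}$. Hence
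$$A-B\le\frac{cn}p\le\frac{c_0}{\sqrt n}$$
for a constant $c_0$.

Split this last event according to the integer $t$ with $t-1<\sqrt n(A-1)\le t$. By independence and Lemma A.1, its probability is at most
$$\sum_{t\in\mathbb Z}\mathbb P\Big(A\le1+\frac t{\sqrt n}\Big)\,\mathbb P\Big(B\ge1-\frac{c_0+1-t}{\sqrt n}\Big)\le\frac cn\sum_{t\in\mathbb Z}g(t)\,g(c_0+1-t)\le\frac cn .$$
So $i$ is a vertex with probability at most $c\min(i,N-i)^{-2/3}$. This bound also holds trivially when $p<8$. Summing over $i$ gives $\mathbb E\,\mathcal W_N\le cN^{1/3}$.

*Lower bound.* Since $\mathcal W_N\ge1$, we may assume that $N$ is large. Put $\gamma':=\min(\gamma-1,1)$, and fix $\eta\in(0,1/2)$ so small that
$$\frac{\gamma'}2\log\Big(1+\frac1\eta\Big)>3\Lambda+2 .\tag{A.10}$$
Let $n:=\lceil2N^{2/3}\rceil$ and $\epsilon:=n/N\le1/2$. Take $i$ such that $d:=N-i$ satisfies $n\le d\le\eta N$.

Let $\mathcal H$ be the event that $\Gamma_{N+1}\ge N/2$, that $|A_h-1|\le\epsilon$ for $n\le h\le i$, and that $|B_h-1|\le\epsilon$ for $n\le h\le d$. Sample means form a reversed martingale. By Doob's inequality, each of the last two conditions fails with probability at most $1/(n\epsilon^2)\le1/8$. So $\mathbb P(\mathcal H)\ge1/2$.

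Suppose that $\mathcal H$ holds and that there is no vertex in $(i-n,i+n)$. Then $i$ lies inside an edge of the minorant, with ends $j=i-h$ and $k=i+h'$ where $h,h'\ge n$. The point $i$ is on or above this edge, so
$$\frac{\bar w(j,i)}{\bar w(i,k)}\ge\frac{\bar e(j,i)}{\bar e(i,k)} .\tag{A.11}$$

Put $s:=(h+h')/N\ge2\epsilon$. On $\mathcal H$ we have $U_k-U_j\le3s$. By (A.9) and $0\le\alpha\le\beta$,
$$\log\frac{\bar w(j,i)}{\bar w(i,k)}\le3\Lambda s+\log\frac{1+\epsilon}{1-\epsilon}\le(3\Lambda+2)s .$$

We now bound the right side of (A.11) from below. By Jensen's inequality and the concavity of the logarithm,
$$\log\frac{\bar e(j,i)}{d^{\gamma-1}}\ge(\gamma-1)\int_0^1\log\Big(1+\frac{hx}d\Big)dx\ge\frac{\gamma'}2\log\Big(1+\frac hd\Big)\ge\frac{\gamma'h}{2N}\log\Big(1+\frac1\eta\Big).$$
Since $(1-x)^{\gamma-1}\le1-\gamma'x$ on $[0,1]$,
$$\log\frac{\bar e(i,k)}{d^{\gamma-1}}\le-\frac{\gamma'h'}{2d}\le-\frac{\gamma'h'}{2N}\log\Big(1+\frac1\eta\Big).$$
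So the logarithm of the right side of (A.11) is at least $\frac{\gamma's}2\log(1+1/\eta)$. By (A.10), this contradicts (A.11).

Hence $(i-n,i+n)$ contains a vertex with probability at least $1/2$. The choices $i=N-(2l-1)n$, for $1\le l\le\eta N/(2n)$, give disjoint intervals. Therefore
$$\mathbb E\,\mathcal W_N\ge\frac12\Big\lfloor\frac{\eta N}{2n}\Big\rfloor\ge cN^{1/3}.\qquad∎$$
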